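# Log-Linear Language Models Are Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank view of language models starts from the hypothesis that $\log\Pr[f\mid h]$ is an inner product between embeddings of a history $h$ and a future $f$. Its theory is built on a different matrix, whose logits are mean-centered rather than normalized. We ask which models satisfy the original hypothesis. They turn out to be exactly the deterministic finite automata with probabilistic outputs, with a number of states bounded in terms of the rank and the vocabulary size. No assumption on precision is made, and the conclusion is stable under sufficiently small errors.

For sequences of a fixed length $T$ over a vocabulary $\Sigma$, rank $d$ permits only $O(T^{d-1})$ states and $O(T^{|\Sigma|-1})$ next-token distributions per position. The first exponent is within two of optimal and the second is optimal. In contrast, mean-centered rank one already permits exponentially many of each. These results follow from a structure theorem: a low-rank matrix of normalized logits splits into boundedly many blocks, inside which history and future do not interact.

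## 1 Introduction

A recurring way to understand a sequence model is to arrange its predictions in a matrix and ask what low rank means. For the matrix of probabilities, the classical answer is a weighted automaton (Carlyle and Paz, 1971). Recently, Golowich, Liu and Shetty (2025a) found that large language models have approximately low rank in *logit* space. They proved that exact low logit rank characterizes Input Switched Affine Networks (ISANs), which are linear recurrences with a softmax readout.

Their work contains two versions of the extended logit matrix. The motivating version has entries $\log\Pr[f\mid h]$. It has rank at most $d$ when

$$\log\Pr[f\mid h]=\langle\phi(h),\psi(f)\rangle,\qquad \phi(h),\psi(f)\in\mathbb R^d. \tag{1}$$

We call such a model *log-linear*. The formal version uses mean-centered next-token logits. The authors remark that their rank bound for ISANs needs this change, because the normalizing constant is nonlinear in the hidden state. This leaves a basic question: *which generative model corresponds to (1)?*

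### 1.1 Structure Forced by Normalization

When the future is a single token, normalization raises the rank by at most one (Yang et al., 2018; Kanai et al., 2018). One might therefore expect (1) to describe a mild variant of the ISAN. Over longer futures, however, every prefix of $f$ imposes its own equation on $\phi(h)$, saying that a sum of exponentials equals one. We show that these equations leave no room for continuous dynamics.

> **The matrix $\log\Pr[f\mid h]$ has finite rank if and only if the language model is a deterministic finite automaton.**

### 1.2 Our Contributions

**Block structure.** For arbitrary sets of histories and futures, a low-rank matrix of normalized logits is a bounded grid of blocks. On each block, every log-probability is a function of the history plus a function of the future (Theorem 3.1).

**The generative model.** We prove the statement displayed above (Theorem 3.2). As a consequence, merging one token with its successor destroys finite logit rank, unless that successor has only finitely many possible distributions.

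**Representation power.** For time-varying models of length $T$, we determine how the numbers of states and of next-token distributions can grow with $T$ (Theorem 3.4 and Fact 3.5).

**Stability.** A model close enough to rank $d$ is uniformly close, at all lengths, to an automaton whose size does not depend on the accuracy (Theorem 3.7).

Our constants depend on $d$ and $|\Sigma|$ and are not explicit. We also show that the tolerance in the stability theorem must shrink rapidly with $|\Sigma|$. The results therefore concern the abstraction (1), and do not conflict with the approximate low rank measured in deployed models.

### 1.3 Related Work

**Low logit rank.** The closest work is Golowich et al. (2025a), whose matrices we study. Its sequel (Golowich et al., 2025b) learns approximately low-rank models from queries, again with mean-centered logits. Aden-Ali et al. (2026) use an approximate form of (1) under the name log-linearity. We know of no earlier characterization of the models satisfying (1).

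**Finite-state language models.** Recurrent networks are known to be finite-state when their activations are discrete (Svete and Cotterell, 2023) or their arithmetic has finite precision (Nowak et al., 2026). Borenstein et al. (2024) study the rank of the output matrix of a given automaton. Here the embeddings are arbitrary real vectors, and finiteness is a conclusion.

**Normalization.** Andreas et al. (2015) and Arora et al. (2016) study approximate self-normalization of a single softmax. Shalizi and Rinaldo (2013) show that consistency under marginalization strongly restricts an exponential family. They impose consistency on a whole parameter family, whereas (1) constrains only the countably many points $\phi(h)$.

**Techniques.** We combine o-minimality with Ax's transcendence theorem, a pairing familiar from the method of Pila and Zannier (2008). Lemma A.3 is a uniform version of a standard Noetherianity argument (see Tougeron, 1991). The graph in Appendix A.3 is a bimachine (Schützenberger, 1961b). The step from finitely many values to finitely many states is classical (Schützenberger, 1961a).

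## 2 Setup and Notation

Let $\Sigma$ be a finite vocabulary with $|\Sigma|\ge2$. We write $hf$ for concatenation and $\mathrm{Null}$ for the empty sequence. All models give positive probability to every token. For a model $M$, set $\ell_z(w)=\log\Pr_M[z\mid w]$. The vector $\ell(w)$ lies on $S_{|\Sigma|}$, where

$$S_k=\Big\{y\in\mathbb R^k:\ \sum_{a=1}^k e^{y_a}=1\Big\}.$$

**Definition 2.1 (Normalized Logit Matrix).** For $\mathcal H,\mathcal F\subset\Sigma^*$, the matrix $\mathcal N_M(\mathcal H,\mathcal F)$ has entry $\ell_z(hf)$ in row $h$ and column $(f,z)$.

The columns of $\mathcal N_M(\mathcal H,\Sigma^{\le j})$ span the same space as the columns $\log\Pr[f\mid\cdot]$ with $|f|\le j+1$. Indeed, $\log\Pr[f\mid h]$ is a sum of normalized logits, and

$$\ell_z(hf)=\log\Pr[fz\mid h]-\log\Pr[f\mid h]. \tag{2}$$

**Definition 2.2 (Log-Probability Rank).** The *log-probability rank* of $M$ is the rank of $\mathcal N_M(\Sigma^*,\Sigma^*)$, equivalently the least $d$ in (1). For a model on $\Sigma^T$, it is the largest rank of $\mathcal N_M(\Sigma^t,\Sigma^{\le T-1-t})$ over $0\le t<T$.

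The *logit rank* is defined in the same way after subtracting from each $\ell(w)$ the mean of its coordinates. It is at most the log-probability rank.

**Definition 2.3 (Finite-State Model).** A model is *finite-state* with $N$ states if $\Pr[\cdot\mid w]$ depends only on the state that some $N$-state deterministic automaton reaches on $w$. For a model on $\Sigma^T$, the *states at time $t$* are the distinct rows of $\mathcal N_M(\Sigma^t,\Sigma^{\le T-1-t})$.

## 3 Theoretical Results

Proofs are deferred to Appendix A, and constructions to Appendix B.

### 3.1 Block Structure

**Theorem 3.1 (Block Structure).** There is $K=K(d,|\Sigma|)$ with the following property. If $\mathcal N_M(\mathcal H,\mathcal F)$ has rank at most $d$, then $\mathcal H$ and $\mathcal F$ can each be partitioned into at most $K$ classes so that

$$\ell(hf)+\ell(h'f')=\ell(hf')+\ell(h'f)$$

whenever $h,h'$ share a class and $f,f'$ share a class. If $|\Sigma|=2$, then on each block $\ell(hf)$ depends only on $h$ or only on $f$.

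The proof enlarges the histories to the set of all correctly normalized vectors in the row space, and enlarges the futures similarly. Both sets have boundedly many connected components, however large $\mathcal H$ and $\mathcal F$ are. Ax's theorem then shows that the effect of moving the history within its component cannot change as the future moves continuously.

### 3.2 The Generative Model

**Theorem 3.2 (Equivalence between Log-Linear and Finite-State Models).** A model has finite log-probability rank if and only if it is finite-state. Rank at most $d$ implies at most $C(d,|\Sigma|)$ states.

For example, the binary model with logits $(0,2^{-|w|})$ has logit rank one and infinite log-probability rank. The bound $C$ must be at least exponential in $d$ (Appendix B), so (1) can describe an automaton succinctly.

**Corollary 3.3.** Suppose $M$ has finite logit rank.

1. *(Complete responses.)* Let $\dashv$ be an end-of-text token. If the matrix $\log\Pr[f\dashv\mid h]$, over $h,f\in(\Sigma\setminus\{\dashv\})^*$, has finite rank, then $M$ is finite-state up to the end of the text.
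2. *(Tokenization.)* Fix $b\in\Sigma$ and retokenize $M$ with the vocabulary $\Sigma'=(\Sigma\setminus\{b\})\cup\{bz:z\in\Sigma\}$. If the new model has finite logit rank, then $\Pr_M[\cdot\mid hb]$ takes finitely many values over $h\in(\Sigma')^*$.

### 3.3 Representation Power at a Fixed Length

Time-varying models can do more, because each position brings new parameters. The gain is only polynomial.

**Theorem 3.4 (Polynomially Many States).** There is $C=C(d,|\Sigma|)$ such that every model on $\Sigma^T$ of log-probability rank at most $d$ has, at each time,

1. at most $C\,T^{\min(d,|\Sigma|)-1}$ distinct next-token distributions, and
2. at most $C\,T^{d-1}$ states.

**Fact 3.5 (Tightness).** Let $d\ge4$ and $m=\min(d-3,|\Sigma|-1)$. Some model of log-probability rank at most $d$ has at least $((T-1)/m)^m$ distributions for its last token, and hence at least that many states.

So the exponent $|\Sigma|-1$ is exact when $d\ge|\Sigma|+2$, and the exponent $d-1$ is within two of exact when $|\Sigma|\ge d-2$. Mean-centered logits obey no such bound.

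**Fact 3.6 (Separation).** For $T=2n+1$, some binary model of logit rank one has $2^{T-1}$ distributions for its last token and log-probability rank at least $2^n$.

**Remark (Length-Dependent Embeddings).** Suppose only that $\Pr[f\mid h]\propto\exp\langle\phi(h),\psi(f)\rangle$ for each pair of lengths separately, with different $d$-dimensional embeddings allowed for each pair. By (2), each $\mathcal N_M(\Sigma^t,\Sigma^j)$ has rank at most $2d+2$. Proposition A.7(b) then still gives $O(T^{|\Sigma|-1})$ next-token distributions per position.

### 3.4 Approximate Low Rank

**Theorem 3.7 (Stability).** There is $C=C(d,|\Sigma|)$ such that for all $B,\delta>0$ there is $\varepsilon=\varepsilon(d,|\Sigma|,B,\delta)>0$ with the following property. Suppose that all $\ell_z(w)\ge-B$, and that $\mathcal N_M(\Sigma^*,\Sigma^*)$ is entrywise within $\varepsilon$ of a matrix of rank at most $d$. Then some model with at most $C$ states matches every $\ell_z(w)$ to within $\delta$.

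The number of states does not depend on $\delta$, and the error does not accumulate with length. The tolerance does depend strongly on the vocabulary.

**Fact 3.8 (Large Vocabularies).** For $k=|\Sigma|\ge3$, there is a model with all $\ell_z(w)\ge-2-\log k$ whose normalized logit matrix is entrywise within $4/k!$ of rank three, and which no finite-state model matches to within $1/2$.

## 4 Conclusions

Mean-centering changes the class of low-rank models from finite automata to linear recurrences. All infinite-state behavior of an ISAN thus depends on the nonlinearity of its normalizing constant. Several questions remain:

- Can the constant in Theorem 3.2 be taken to be $2^{\mathrm{poly}(d,|\Sigma|)}$?
- What is the best dependence of $\varepsilon$ on $\delta$ and $|\Sigma|$ in Theorem 3.7?
- Do trained models achieve approximate log-linearity as in Fact 3.8, by keeping the normalizing constant nearly fixed?

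## References

- I. Aden-Ali, N. Golowich, A. Liu, A. Shetty, A. Moitra, N. Haghtalab. Subliminal effects in your data: A general mechanism via log-linearity. Preprint, 2026.
- J. Andreas, M. Rabinovich, M. Jordan, D. Klein. On the accuracy of self-normalized log-linear models. *NeurIPS*, 2015.
- S. Arora, Y. Li, Y. Liang, T. Ma, A. Risteski. A latent variable model approach to PMI-based word embeddings. *TACL* 4, 2016.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- N. Borenstein et al. What languages are easy to language-model? arXiv:2406.04289, 2024.
- J. Carlyle, A. Paz. Realizations by stochastic finite automata. *JCSS* 5, 1971.
- L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.
- N. Golowich, A. Liu, A. Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966, 2025a.
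- N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025b.
- S. Kanai, Y. Fujiwara, Y. Yamanaka, S. Adachi. Sigsoftmax: Reanalysis of the softmax bottleneck. *NeurIPS*, 2018.
- F. Nowak, R. Cotterell, R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- J. Pila, U. Zannier. Rational points in periodic analytic sets and the Manin–Mumford conjecture. *Rend. Lincei Mat. Appl.* 19, 2008.
- M.-P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961a.
- M.-P. Schützenberger. A remark on finite transducers. *Information and Control* 4, 1961b.
- C. Shalizi, A. Rinaldo. Consistency under sampling of exponential random graph models. *Ann. Statist.* 41, 2013.
- A. Svete, R. Cotterell. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161, 2023.
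- J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41, 1991.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck. *ICLR*, 2018.

## A Deferred Proofs of Theoretical Results

### A.1 Sums of Exponentials

We use two published theorems. *Definable* means first-order definable, with real parameters, in the real field with $\exp$ and restricted analytic functions.

**Fact A.1 (Analytic Cell Decomposition; van den Dries and Miller, 1994).** Every definable subset of $\mathbb R^N$ is a finite union of definable analytic cells.

We need only three standard properties of these cells. A cell of dimension $j$ is an analytic submanifold, analytically diffeomorphic to $(0,1)^j$. The space $\mathbb R^N$ is a cell. Fixing the initial coordinates of a cell gives a cell or the empty set.

**Fact A.2 (Ax, 1971).** Let $n\ge1$, and let $v_1,\dots,v_n\in\mathbb C[[s]]$ have zero constant term and be linearly independent over $\mathbb Q$. Then $\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

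**Lemma A.3 (Boundedly Many Cells).** There is $K_0(n,k)\ge1$ with the following property. Let $Z\subset\mathbb R^n$ be the solution set of any family, possibly infinite, of equations $\sum_{a=1}^k e^{\lambda_a(x)}=1$ with affine $\lambda_a$. Then $Z$ is a union of at most $K_0(n,k)$ cells.

*Proof.* Write such an equation as $G_\theta(x)=0$, where $\theta$ lists the coefficients of the $\lambda_a$. We prove the following by induction on $j$. For every definable family $(C_u)_u$ of subsets of $\mathbb R^n$, each empty or a cell of dimension at most $j$, the set $C_u\cap Z$ is a union of boundedly many cells, uniformly in $u$ and $Z$. The lemma is the case of the family $\{\mathbb R^n\}$.

The case $j=0$ is trivial. For $j>0$, decompose the definable set

$$\{(u,\theta,x):\ x\in C_u,\ G_\theta(x)=0,\ G_\theta\not\equiv0\text{ on }C_u\}$$

into cells $D^1,\dots,D^r$. A nonempty fiber $D^i_{u,\theta}$ is a cell inside the zero set of a nonzero analytic function on the connected manifold $C_u$. Its dimension is therefore less than $j$.

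If $C_u\subset Z$, one cell suffices. Otherwise some equation $G_\theta$ of $Z$ does not vanish identically on $C_u$, and $C_u\cap Z=\bigcup_i(D^i_{u,\theta}\cap Z)$. Now apply the inductive hypothesis to the $r$ families $(D^i_{u,\theta})_{u,\theta}$, which do not depend on $Z$. ∎

**Lemma A.4 (Countably Many Readouts).** Let $V$ be a finite-dimensional real vector space, $I\ni0$ an open interval, and $x:I\to V$ analytic. Let $Y$ be a set of linear maps $y:V\to\mathbb R^k$ with $y(x(s))\in S_k$ for all $s\in I$. Then the functions

$$u_{y,a}(s)=y_a(x(s)-x(0)),\qquad y\in Y,\ a\in[k],$$

span a finite-dimensional space over $\mathbb Q$. In particular, there are countably many of them.

*Proof.* Identify analytic functions with their Taylor series at $0$. Each $y\in Y$ gives an identity $\sum_a\pi_{y,a}e^{u_{y,a}}=1$ with constants $\pi_{y,a}>0$.

Suppose $y^1,\dots,y^p\in Y$ give a strictly increasing chain $0=\Gamma_0\subsetneq\Gamma_1\subsetneq\dots\subsetneq\Gamma_p$, where $\Gamma_i$ is the $\mathbb Q$-span of the $u_{y^j,a}$ with $j\le i$. It suffices to bound $p$. Put $n_i=\dim_{\mathbb Q}\Gamma_i$ and $\mathbb F_i=\mathbb C(e^u:u\in\Gamma_i)$.

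Fix $i$ and let $r=n_i-n_{i-1}$. Choose $v_1,\dots,v_r\in\Gamma_i$ forming a basis modulo $\Gamma_{i-1}$, scaled so that

$$u_{y^i,a}=\sum_jm_{a,j}v_j+q_a,\qquad m_a\in\mathbb Z^r,\quad q_a\in\Gamma_{i-1}.$$

The Laurent polynomial $\sum_a\pi_{y^i,a}e^{q_a}\xi^{m_a}-1$ has coefficients in $\mathbb F_{i-1}$ and vanishes at $\xi=(e^{v_1},\dots,e^{v_r})$. It is not the zero polynomial: some $m_a$ is nonzero, and the coefficient of that monomial is a sum of positive functions. Since $\mathbb F_i$ is algebraic over $\mathbb F_{i-1}(e^{v_1},\dots,e^{v_r})$, its transcendence degree over $\mathbb F_{i-1}$ is at most $r-1$.

Summing over $i$, the field $\mathbb F_p$ has transcendence degree at most $n_p-p$ over $\mathbb C$. Every element of $\Gamma_p$ is a real linear combination of the coordinates of $x(s)-x(0)$, so adjoining $\Gamma_p$ adds at most $\dim V$. Fact A.2, applied to a basis of $\Gamma_p$, gives $n_p+1\le n_p-p+\dim V$. Hence $p<\dim V$. ∎

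### A.2 Block Structure

Let $\mathcal H,\mathcal F$ be any sets, let $k\ge 2$, and let $g:\mathcal H\times\mathcal F\to S_k$. The rows of $g$ are the functions $r_h=g(h,\cdot)$. Suppose their span $V$ has dimension at most $d$; we then say that $g$ has rank at most $d$. Define

$$X=\{x\in V:\ x(f)\in S_k\text{ for all }f\},\qquad Y=\{y\in\mathrm{Hom}(V,\mathbb R^k):\ y(X)\subset S_k\}.$$

Each row lies in $X$, and each evaluation map $x\mapsto x(f)$ lies in $Y$. Let the *class* $[h]$ be the connected component of $X$ containing $r_h$. Let $[f]$ be the component of $Y$ containing evaluation at $f$. Set $K=\max_{n\le dk}K_0(n,k)$.

**Lemma A.5.** The sets $X$ and $Y$ have at most $K$ components each. If $[h]=[h']$ and $[f]=[f']$, then

$$g(h,f)+g(h',f')=g(h,f')+g(h',f). \tag{3}$$

*Proof.* Lemma A.3 applies to both sets, so each is a union of at most $K$ cells. Cells are connected, which gives the first claim.

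Let $y,y'$ lie in one component of $Y$. Two points $x,x'$ in one cell of $X$ lie on an analytic arc in that cell. By Lemma A.4, the continuous map $\tilde y\mapsto\tilde y(x-x')$ has countable image on $Y$. It is therefore constant on components, so $(y-y')(x)=(y-y')(x')$.

Thus the continuous map $y-y'$ takes finitely many values on $X$, and so is constant on components of $X$. Taking rows and evaluation maps gives (3). ∎

*Proof of Theorem 3.1.* Apply Lemma A.5 to $g(h,f)=\ell(hf)$. Now suppose $|\Sigma|=2$ and some block depends on both arguments. By (3), $S_2$ contains points $b,\ b+c,\ b+c',\ b+c+c'$ with $c,c'\ne0$. Take exponentials coordinatewise. The four normalization equations imply that the nonzero vectors $\mathbf 1$, $e^c-\mathbf 1$ and $e^{c'}-\mathbf 1$ are pairwise orthogonal with respect to the weights $e^b$. This is impossible in $\mathbb R^2$. ∎

**Classes respect concatenation.** Suppose $g(h,f)$ depends only on the product $hf$ in a monoid. Consider two pairs $(\mathcal H,\mathcal F)$ and $(\mathcal H',\mathcal F')$ of finite rank, and an element $m$ with $\mathcal Hm\subset\mathcal H'$ and $m\mathcal F'\subset\mathcal F$.

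The linear map $x\mapsto x(m\,\cdot)$ sends $r_h$ to $r_{hm}$, and hence sends $V$ into $V'$ and $X$ into $X'$. Precomposition with it sends $Y'$ into $Y$, and evaluation at $f$ to evaluation at $mf$. Both maps are continuous, so

$$[h]=[h']\ \Rightarrow\ [hm]=[h'm],\qquad [f]=[f']\ \Rightarrow\ [mf]=[mf']. \tag{4}$$

### A.3 Counting Distributions and States

We first show that $S_k$ contains no sum of many large sets.

**Lemma A.6 (Sumsets).** Let $E\subset\mathbb R^k$ be a subspace of dimension $q\ge1$. Suppose $D_1,\dots,D_m\subset E$ each have more than $K_0(q,k)$ elements, and $b+D_1+\dots+D_m\subset S_k$ for some $b\in\mathbb R^k$. Then $m\le q-1$.

*Proof.* Assume $m\ge1$. For $i=1,\dots,m$ in turn, replace $D_i$ by the set of all points of $E$ that preserve the inclusion. By Lemma A.3, each new $D_i$ is a union of at most $K_0(q,k)$ cells. One of these has positive dimension, so $D_i$ contains an analytic curve $\gamma_i$ with $v_i=\gamma_i'(0)\ne0$.

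Differentiate the identity $\sum_a\exp\big(b_a+\sum_i\gamma_{i,a}(s_i)\big)=1$ at $s=0$, and let $\pi_a>0$ be its terms there. We obtain

$$\sum_a\pi_av_{i,a}=0,\qquad \sum_a\pi_av_{i,a}v_{j,a}=0\ \ (i\ne j),\qquad \sum_a\pi_a\gamma_{1,a}''(0)=-\sum_a\pi_av_{1,a}^2<0.$$

By the second equation, the $v_i$ are linearly independent. By the first, they lie in the kernel of the functional $v\mapsto\sum_a\pi_av_a$. By the third, this functional is nonzero on $E$. ∎

In the next statement, $k$ need not equal $|\Sigma|$.

**Proposition A.7.** Let $g$ take values in $S_k$, and let the affine span of its image have dimension $q\ge1$. Let $K$ be as in Appendix A.2.

(a) If $g$ is defined on $\Sigma^*$ and $g(hf)$ has rank at most $d$ on $\Sigma^*\times\Sigma^*$, then $g$ takes at most $K^{q+2}(1+K^2|\Sigma|)^{q-1}$ values.

(b) If $g$ is defined on $\Sigma^n$ and $g(hf)$ has rank at most $d$ on each $\Sigma^t\times\Sigma^{n-t}$, then $g$ takes at most $K^{q+2}(1+nK^2|\Sigma|)^{q-1}$ values.

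In both cases $q\le\min(d,k)$.

*Proof.* The bound on $q$ follows by taking the empty future. Form the classes of histories and futures, separately for each cut $t$ in case (b). By (4), a history class $P$ and a token $z$ determine a class $Pz$, and a future class $Q$ determines a class $zQ$.

*A graph.* The nodes are the pairs $(P,Q)$, belonging to a common cut in case (b). Each triple $(P,z,Q)$, with $P$ and $Q$ from consecutive cuts in case (b), gives an edge labeled $z$ from $(P,zQ)$ to $(Pz,Q)$. There are at most $K^2|\Sigma|$ edges in case (a), and at most $nK^2|\Sigma|$ in case (b).

Call a node a *source* if $P=[\mathrm{Null}]$ and a *sink* if $Q=[\mathrm{Null}]$. A word $w$ gives a walk from a source to a sink through the nodes $([w_{\le t}],[w_{>t}])$. Conversely, every such walk is the walk of the word it spells, by forward induction on $P$ and backward induction on $Q$.

*Weights.* Choose a future $f_Q$ in each class $Q$, with $f_{[\mathrm{Null}]}=\mathrm{Null}$. Give the edge $(P,z,Q)$ the weight

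$$g(hzf_Q)-g(hf_{zQ}),\qquad [h]=P.$$

The futures $zf_Q$ and $f_{zQ}$ share a class, so by (3) this weight does not depend on $h$. It lies in the $q$-dimensional subspace $E$ parallel to the affine span of the image of $g$. The weights telescope: if the walk of $w$ starts at $([\mathrm{Null}],Q)$, then

$$g(w)=g(f_Q)+(\text{total weight of the walk}). \tag{5}$$

*Counting.* Call an ordered pair of nodes *thick* if the walks from the first to the second have more than $K$ distinct total weights. Follow the walk of a word, starting with an anchor at its source. Whenever an edge brings us to a node $v$ such that $(\text{anchor},v)$ is thick, mark that edge and move the anchor to $v$.

Suppose $m$ edges are marked. The $m$ subwalks between consecutive anchors can be replaced independently by any walks with the same endpoints. By (5), this produces a sumset as in Lemma A.6. Hence $m\le q-1$.

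Deleting the marked edges leaves at most $q$ stretches. Each is empty or has endpoints that are not thick, so its endpoints leave at most $K$ possibilities for its weight. By (5), $g(w)$ is determined by the source, the sink, the list of marked edges, and the weights of the stretches. There are at most $K\cdot K\cdot(1+\#\text{edges})^{q-1}\cdot K^q$ choices. ∎

*Proof of Theorem 3.2.* A model with $N$ states has at most $N$ distinct rows, and so has rank at most $N$.

Conversely, let the rank be at most $d$. By Proposition A.7(a), $\ell$ takes at most $C_0=C_0(d,|\Sigma|)$ values. A row is determined by its entries in $d$ spanning columns, so there are at most $C_0^d$ distinct rows. If $h$ and $h'$ have equal rows, then so do $hz$ and $h'z$. The rows are therefore the states of an automaton, and each row determines the next-token distribution. ∎

*Proof of Corollary 3.3.* Each difference $\ell_z(\cdot f)-\ell_{z'}(\cdot f)$ lies in the column space of the mean-centered matrix.

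For part 1, we have $\ell_\dashv(h)=\log\Pr[\dashv\mid h]$ and

$$\ell_\dashv(hfz)=\log\Pr[fz\dashv\mid h]-\log\Pr[f\dashv\mid h]-\big(\ell_z(hf)-\ell_\dashv(hf)\big).$$

So all columns $\ell_\dashv(\cdot f)$, and hence all columns $\ell_z(\cdot f)$, lie in one finite-dimensional space. The proof of Theorem 3.2 now applies with input alphabet $\Sigma\setminus\{\dashv\}$.

For part 2, fix $a\ne b$ in $\Sigma$, and let $\ell'$ belong to the new model. Then

$$\ell_z(hb)=\big(\ell'_{bz}(h)-\ell'_a(h)\big)-\big(\ell_b(h)-\ell_a(h)\big).$$

Thus $h\mapsto\ell(hb)$ has finite rank on $(\Sigma')^*$, and Proposition A.7(a) applies. ∎

*Proof of Theorem 3.4.* Part 1 is Proposition A.7(b), applied to $\ell$ on $\Sigma^t$.

For part 2, choose futures $f_1,\dots,f_r$, with $r\le d$, whose columns span the column space at time $t$. For $h\in\Sigma^t$, put

$$g(h)=\big(\ell_z(hf_j)-\log r\big)_{j,z}\in S_{r|\Sigma|}.$$

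This vector determines the state of $h$. At each cut, the matrix of $g$ consists of columns of a normalized logit matrix, shifted by a constant, so its rank is at most $d+1$. The image of $g$ lies in a translate of a space of dimension at most $d$. Apply Proposition A.7(b) with $q\le d$. ∎

### A.4 Stability

*Proof of Theorem 3.7.* Take $C=C_0^d$, where $C_0$ bounds the number of values in Proposition A.7(a) for $k=|\Sigma|$. Suppose the claim fails for some $B$ and $\delta$. Then there are counterexamples $M_i$, with log-probabilities $\ell^i$, at tolerances $\varepsilon_i\to0$. All limits below are taken along a fixed nonprincipal ultrafilter.

*The limit model.* Let $W$ be the monoid of sequences $w=(w_i)$ of words under coordinatewise concatenation. It contains $\Sigma^*$ as the constant sequences. Define $g(w)=\lim_i\ell^i(w_i)\in S_{|\Sigma|}$.

The matrix $g(hf)$ on $W\times W$ has rank at most $d$, because each of its minors of order $d+1$ is a limit of vanishing minors. So Lemma A.5 applies to it. For ordinary words, let $\Delta_i(u,v)=\sup_f\|\ell^i(uf)-\ell^i(vf)\|_\infty$. Choosing a near-maximizing future in each coordinate shows that

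$$\|r_h-r_{h'}\|_\infty=\lim_i\Delta_i(h_i,h_i')\qquad(h,h'\in W). \tag{6}$$

*A candidate automaton.* For each $f\in W$, the function $u\mapsto g(uf)$ on $\Sigma^*$ takes at most $C_0$ values. Using $d$ spanning columns, we see that ordinary words have at most $C$ distinct rows. Choose a set $U\ni\mathrm{Null}$ of representatives, and write $\bar u\in U$ for the representative of $u\in\Sigma^*$. The words $uz$ and $\bar uz$ have the same representative. By (6),

$$\eta_i=\max_{u\in U,\,z\in\Sigma}\Delta_i(uz,\overline{uz})\quad\text{satisfies}\quad\lim_i\eta_i=0.$$

Consider the automaton with states $U$, transitions $u\mapsto\overline{uz}$, and outputs $\ell^i(u)$. Since $M_i$ is a counterexample, some word $w$ has $\Delta_i(w,\bar w)>\delta$.

*The error must build up gradually.* The set $X$ is closed and has finitely many components. So we can choose $\delta_0\in(0,\delta]$ such that, for each $u\in U$, every point of $X$ within distance $\delta_0$ of $r_u$ lies in $[u]$.

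Let $w_i$ be a shortest word with $\Delta_i(w_i,\bar w_i)>\delta_0$, and let $f_i$ be a future witnessing this inequality. Appending a token to $h$ raises $\Delta_i(h,\bar h)$ by at most $\eta_i$. Hence every prefix $h$ of $w_i$ satisfies

$$\Delta_i(h,\bar h)\le\delta_0+\eta_i. \tag{7}$$

For such a prefix, write $w_if_i=hf$ and set $\beta_i(h)=\|\ell^i(hf)-\ell^i(\bar hf)\|_\infty$. This quantity is $0$ at $\mathrm{Null}$, exceeds $\delta_0$ at $w_i$, and changes by at most $\eta_i$ per token.

For $s\in(0,\delta_0)$, split $w_if_i=h_i^sf_i^s$ at the first prefix with $\beta_i\ge s$. This defines $h^s,f^s\in W$. Let $u^s\in U$ be the limit of the representatives of the $h_i^s$. Then

$$\|g(h^sf^s)-g(u^sf^s)\|_\infty=s,\qquad [h^s]=[u^s],$$

where the second equality uses (6), (7) and the choice of $\delta_0$.

*Gradual change is impossible.* By the pigeonhole principle, there are $s<s'$ with $u^s=u^{s'}=u$ and $[f^s]=[f^{s'}]$. Write $h=h^s$ and $f=f^{s'}$. Then $h^{s'}=hm$ and $f^s=mf$ for some $m\in W$. We have $[h]=[hm]=[u]$ and $[f]=[mf]$.

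By (3), $g(hf)-g(uf)=g(hmf)-g(umf)$, which has norm $s$. But $g(hmf)-g(uf)$ has norm $s'$, so $g(hmf)\ne g(hf)$. A second use of (3) gives

$$g(hf)+g(hmmf)=2g(hmf).$$

Thus $S_{|\Sigma|}$ contains two distinct points and their midpoint. This contradicts the strict convexity of $y\mapsto\sum_ae^{y_a}$. ∎

## B Examples and Lower Bounds

**Exponentially many states.** Let the next bit equal the bit $d-1$ steps earlier with probability $2/3$, padding the start with zeros. Every column of the normalized logit matrix is affine in the last $d-1$ bits of the history, so the rank is at most $d$. There are $2^{d-1}$ distinct rows.

*Proof of Fact 3.5.* Let $\Sigma=[k]$, and let the first $T-1$ tokens be uniform. Choose $m$ disjoint segments of length $L=\lfloor(T-1)/m\rfloor$ among these positions. Let $j_i\in\{0,\dots,L\}$ be the position of the first token $1$ in segment $i$, or $0$ if there is none. Put $\rho_i=1/(j_i+2)$.

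The last token equals $z\le m$ with probability $\rho_z\prod_{i<z}(1-\rho_i)$, and the remaining mass is split equally among the other tokens. This gives $(L+1)^m\ge((T-1)/m)^m$ distinct distributions.

The final vector $\ell$ has the form $b+\sum_ic_i(j_i)$ with $c_i(0)=0$. All the $c_i(j)$ lie in the $(m+1)$-dimensional space of vectors that are constant on the last $k-m$ tokens. At any cut, every column is a linear combination of the following functions of the history:

- the $m+1$ coordinates of the sum accumulated so far;
- the indicator that the current segment contains no $1$ yet;
- the constant $1$.

So the rank is at most $m+3\le d$. ∎

*Proof of Fact 3.6.* Use logits $(0,x_w)$ with $x_w=\eta\exp(-\sum_t2^{-t}w_t)$ for a small $\eta>0$. At each cut, $x_{hf}=\eta\,a_hb_f$, where the $a_h$ are distinct and positive, and so are the $b_f$. The logit rank is thus one, and distinct words of equal length give distinct distributions.

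At the cut $n$, the normalized logit matrix contains the $2^n\times2^n$ matrix with entries $\varphi(\eta a_hb_f)$, where $\varphi(x)=-\log(1+e^x)=\sum_jc_jx^j$ near $0$. Since $\varphi$ is not a polynomial, we can let $J$ consist of the $2^n$ smallest indices with $c_j\ne0$. By the Cauchy–Binet formula, the lowest-order term of the determinant in $\eta$ is

$$\Big(\prod_{j\in J}c_j\eta^j\Big)\det(a_h^j)_{h,\,j\in J}\ \det(b_f^j)_{f,\,j\in J}.$$

Generalized Vandermonde determinants with distinct positive nodes are nonzero. So the matrix is nonsingular for small $\eta$. ∎

*Proof of Fact 3.8.* Let $\Sigma=\{0,\dots,k-1\}$, and give token $z$ after $w$ the logit $\cos(|w|-2\pi z/k)$. Put

$$Z(\theta)=\frac1k\sum_z\exp\cos(\theta-2\pi z/k).$$

Jensen's inequality gives $Z\ge1$, and clearly $Z\le e$, which yields the lower bound on $\ell$. In the Taylor expansion of the exponential, each term of degree less than $k$ averages to a constant independent of $\theta$. The remaining terms total at most $2/k!$ in absolute value. So $\log Z$ varies by at most $4/k!$.

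Replacing $\log Z$ by $\log Z(0)$ leaves a matrix whose columns are spanned by $\cos|h|$, $\sin|h|$ and $1$. This proves the approximation claim.

Any finite-state model makes the same prediction on all words $0^{a+jp}$, $j\ge0$, for some integers $a\ge 0$ and $p\ge1$. The lengths of these words are dense modulo $2\pi$. On them, $\ell_0$ therefore has oscillation at least $2-4/k!>1$, so no constant is within $1/2$ of all its values. ∎
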